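# Clustered low rank approximation of Laplacian eigenspaces: a sharp trade-off for connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Storing the first $r$ Laplacian eigenvectors of a graph with $n$ vertices takes $nr$ numbers. A clustered basis, which has at most $k$ vectors on each of a number of disjoint clusters, takes only $nk$. We determine, up to constant factors, how much accuracy this saving costs in the worst case. Let $2\le 2k\le r<n$. For every connected undirected graph with nonnegative weights we construct a clustered orthonormal basis $U$ with $O(r)$ columns such that
$$\|f-UU^{\mathsf T}f\|^2\le \frac{K}{\lambda_{r+1}}\,f^{\mathsf T}Lf\quad\text{for all } f,\qquad K=O\big(\min\{\log r,\ s\log 2s\}\big),\quad s=\frac{\log r}{\log 2k}.$$
The eigenvectors themselves give $K=1$. Hence $r^{\varepsilon}$ vectors per cluster lose a factor that depends only on $\varepsilon$, and one vector per cluster loses $O(\log r)$. No cluster structure is assumed, and the bounds do not depend on $n$ or on the weights. The construction is deterministic and takes polynomial time in exact arithmetic. Hypercubes show that the order of $K$ is optimal for all $r$ and $k$, even when a fixed power of $r$ columns is allowed. We derive consequences for Katz, rooted PageRank and heat kernel matrices.

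Keywords: Clustered low rank approximation; graph Laplacian; spectral embedding; graph coarsening; Poincaré inequality.

## 1 Introduction

Spectral embeddings, and low rank approximations of proximity measures such as the Katz measure and rooted PageRank, are built from a few extreme eigenvectors of a graph. These vectors are dense, so on a large graph the available memory limits how many can be used.

Savas and Dhillon [17] proposed to cluster the vertices and to replace the eigenvectors by a block diagonal matrix $U=\mathrm{diag}(U_1,\dots,U_c)$. If each block has at most $k$ columns, then $U$ needs at most $nk$ entries, however many columns it has in total. On web and social graphs this format was much more accurate than a truncated singular value decomposition (SVD) using the same memory. It has also been applied to proximity estimation and link prediction [19].

The error bounds in [17] contain the whole off-diagonal part of the matrix, so they are informative only when the graph has good clusters. The authors note that some graphs do not. They also raise the problem of choosing the clustering for the sake of the approximation. This leads to a basic question: *with the best clustering, how many vectors per cluster are needed to do the work of $r$ eigenvectors?*

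We answer this question when the error in approximating a vector $f$ is measured against its energy $f^{\mathsf T}Lf$. There are three results.

First, every connected undirected graph can be clustered well for this purpose (Theorem 3.1). With $O(r)$ columns in total and $r^\varepsilon$ columns per cluster, the squared error bound is within a factor $O(\varepsilon^{-1}\log(2/\varepsilon))$ of the best possible for $r$ dense columns. The memory for the basis drops from $nr$ to $nr^\varepsilon$. With one column per cluster the factor is $O(\log r)$.

Second, the whole trade-off is sharp (Theorem 4.1). For every $r$ and $k$, a hypercube is a worst graph up to a constant factor.

Third, one such basis approximates the Katz matrices for all values of the damping parameter, in the sense of Corollary 4.2. The same holds for the symmetrized rooted PageRank matrices and for the heat kernels.

Our clusters are chosen for approximation alone. They need not be connected and may cut many edges. The absolute constants are large, and we do not propose the construction as a practical algorithm.

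Section 2 fixes notation and two tools. Section 3 states and proves the upper bound and then discusses earlier work. Section 4 contains the lower bound and the applications, and Section 5 lists open problems.

## 2 Preliminaries: Laplacians and clustered bases

**2.1 The loss of a clustered basis.** Let $\mathcal V=\{1,\dots,n\}$. By a *Laplacian* we mean a symmetric irreducible $n\times n$ matrix $L$ with nonpositive off-diagonal entries such that $L\psi=0$ for some entrywise positive vector $\psi$. Let $A$ be the adjacency matrix of a connected undirected graph with nonnegative weights, and let $D$ be its degree matrix. Then
$$D-A,\qquad I-D^{-1/2}AD^{-1/2},\qquad \|A\|_2I-A$$
are all Laplacians. By the Perron–Frobenius theorem, the eigenvalues of a Laplacian satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

A *clustered basis* consists of a partition $\mathcal V_1,\dots,\mathcal V_c$ of $\mathcal V$ and a matrix $U=\mathrm{diag}(U_1,\dots,U_c)$. Each block $U_i$ has rows indexed by $\mathcal V_i$ and one or more orthonormal columns. The *cluster rank* is the largest number of columns in a block. The *total rank* is the number of columns of $U$.

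Fix $r<n$. The *loss* of a matrix $U$ with orthonormal columns is the least $K\in[0,\infty]$ such that
$$\|f-UU^{\mathsf T}f\|^2\le \frac{K}{\lambda_{r+1}}\,f^{\mathsf T}Lf\qquad\text{for all } f\in\mathbb R^n. \tag{2.1}$$
The first $r$ eigenvectors have loss $1$. No matrix with $r$ columns does better, since some unit vector in the span of the first $r+1$ eigenvectors is orthogonal to all its columns.

Throughout, $\log$ has base $2$, and $C$ denotes an absolute constant that may change between occurrences. Running times refer to exact real arithmetic in which elementary functions and symmetric eigendecompositions are available at polynomial cost.

**2.2 The resolvent graph.** Let $P_r$ be the orthogonal projector on the span of the first $r$ eigenvectors. Define the *leverage* of a set $S\subseteq\mathcal V$ by $\ell(S)=\sum_{x\in S}(P_r)_{xx}$. Then $\ell(\mathcal V)=r$. Nonempty sets have positive leverage, because $P_r\psi=\psi$. Put
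$$\eta=\frac1{2000},\qquad H=\Big(I+\frac{L}{\eta\lambda_{r+1}}\Big)^{-1}.$$
The matrix $H$ is entrywise positive, being the inverse of an irreducible positive definite matrix with nonpositive off-diagonal entries. Inspecting eigenvalues gives
$$H\psi=\psi,\qquad 0\preceq I-H\preceq\frac{L}{\eta\lambda_{r+1}},\qquad H\preceq P_r+\eta I. \tag{2.2}$$

We regard $H$ as a weighted graph. Let $\mu_x=\psi_x^2$ and $W_{xy}=\psi_xH_{xy}\psi_y$, so that $\sum_yW_{xy}=\mu_x$. Extend $\mu$ and $W$ to sets by summation, and write $\partial Z=W(Z,\mathcal V\setminus Z)$. For a function $g$ on $\mathcal V$ let
$$\|g\|_Z^2=\sum_{x\in Z}\mu_xg(x)^2,\qquad \mathcal E(g)=\frac12\sum_{x,y}W_{xy}\big(g(x)-g(y)\big)^2=(\psi g)^{\mathsf T}(I-H)(\psi g).$$
Products such as $\psi g$ are taken entrywise. The form $\mathcal E$ vanishes exactly on the constants.

For nonempty $S$, let $H_{SS}$ be the corresponding diagonal block and put $\delta(S)=1-\lambda_{\max}(H_{SS})$. Since $\partial Z=\mathcal E(1_Z)$, we have $\partial Z\ge\delta(S)\mu(Z)$ for all $Z\subseteq S$.

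**LEMMA 2.1.** *The block $H_{SS}$ has at most $\ell(S)/\eta$ eigenvalues that are at least $2\eta$. If $\delta(S)\le1/2$, then $\ell(S)\ge1/4$.*

*Proof.* By (2.2), $H_{SS}-\eta I\preceq(P_r)_{SS}$. The right hand side is positive semidefinite with trace $\ell(S)$. ∎

**2.3 A determinant lemma.** Two of our steps are controlled by a determinant. This device is a variant of the barrier method of [3] and of the determinant count in [5].

**LEMMA 2.2.** *Let $G\succ0$, $\Delta\succeq0$, $R\succeq0$ and $t=\operatorname{tr}(G^{-1}\Delta)$. Then $\det(G+\Delta)\ge(1+t)\det G$. If moreover $t\le1$ and $\operatorname{tr}(G^{-1}R)\le t/4$, then $G+\Delta-R\succ0$ and*
$$\det(G+\Delta-R)\ge(1+t/2)\det G.$$

*Proof.* After a congruence we may assume $G=I$. The first claim is the inequality $\prod(1+d_i)\ge1+\sum d_i$ for $d_i\ge0$. For the second, note that $0\prec I-R\preceq I$ and $\det(I-R)\ge1-t/4$. The first claim, applied to $I-R$, gives $\det(I-R+\Delta)\ge(1-t/4)(1+t)\ge1+t/2$. ∎

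We will apply the lemma to positive semidefinite quadratic forms bounded by a multiple of $\mathcal E$. Such forms do not change when a constant is added to their argument. We therefore consider them modulo constants, where $\mathcal E$ is positive definite.

## 3 Contributions

**3.1 The main theorem.** For integers $r,k$ with $2\le2k\le r$, define
$$s=\frac{\log r}{\log 2k}\ge1,\qquad \Lambda(r,k)=\min\{\log r,\ s\log 2s\}\ge1.$$

**THEOREM 3.1. (CLUSTERED BASES FOR ALL LAPLACIANS)** *Let $L$ be an $n\times n$ Laplacian and let $2\le2k\le r<n$. There is a clustered basis with cluster rank at most $k$, total rank at most $Cr$, and loss at most $C\Lambda(r,k)$. The range of each block contains the restriction of $\psi$ to its cluster. The basis can be computed deterministically in polynomial time.*

The proof uses a parameter $0<\tau\le1/64$, which will be of order $1/\Lambda(r,k)$. It has four steps.

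1. Inside any set with small $\delta$ we find a diagonal block of $H$ that has few eigenvalues within $\tau$ of its largest one (Section 3.2).
2. We pack such blocks into a weighted family of overlapping sets (Section 3.3).
3. From this family we select sets with $O(r)$ basis vectors in total (Section 3.4).
4. We assign each vertex to a single selected set (Section 3.5).

**3.2 Diagonal blocks with few dominant eigenvalues.** Fix a nonempty set $S$, and let $\phi$ be the positive unit eigenvector of $H_{SS}$. In this subsection, $\mathbb E$ and the norm $\|\cdot\|$ of a function refer to the probability measure $\phi^2$ on $S$. For a function $g$ on $S$ put
$$\mathcal E_S(g)=\frac12\sum_{x,y\in S}H_{xy}\phi_x\phi_y\big(g(x)-g(y)\big)^2=(\phi g)^{\mathsf T}\big((1-\delta(S))I-H_{SS}\big)(\phi g). \tag{3.1}$$
We write $\mathcal E_S(\cdot,\cdot)$ for the associated bilinear form.

Let $g_1=1,g_2,\dots$ be orthonormal eigenfunctions of $\mathcal E_S$, with eigenvalues $0=\gamma_1<\gamma_2\le\cdots$. Let $m(S)$ be the number of $\gamma_i$ that are at most $\tau$, and let
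$$\Gamma(x,y)=\sum_{i\le m(S)}g_i(x)g_i(y).$$
Let $p$ be the largest power of two with $p\le1/(64\tau)$, and put $\alpha=1/(16\ln4r)$. The *test functions* of $S$ are $g_2$ (if $|S|>1$), the functions $|\Gamma(x,\cdot)|$ for $x\in S$, and the functions
$$h_q(x)=\big(\mathbb E_y\Gamma(x,y)^q\big)^{1/2},\qquad q=4,8,\dots,2p.$$
A *test set* is a nonempty proper subset of $S$ of the form $\{g>t\}$ or $\{g\le t\}$, where $g$ is a test function.

---

**Algorithm 1** Shrinking a diagonal block.

**Input:** A nonempty set $\Omega$ with $\delta(\Omega)\le1/16$.
**Output:** A nonempty set $S\subseteq\Omega$.

1. Set $S=\Omega$.
2. While $S$ has a test set $T$ with $\delta(T)\le1/2$ and $\delta(T)+\alpha\ln\ell(T)\le\delta(S)+\alpha\ln\ell(S)$, replace $S$ by $T$.

---

**LEMMA 3.2.** *The output of Algorithm 1 satisfies*
$$\delta(S)\le\frac18,\qquad m(S)\le(4r)^{1536\,\tau\log(1/\tau)}.$$
*If $\tau\le\alpha\ln2$, then $m(S)=1$.*

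*Proof.* There are fewer than $n$ replacements. The final set has $\ell(S)\ge1/4$ by Lemma 2.1, so $\delta(S)\le1/16+\alpha\ln4r=1/8$. We may assume $|S|>1$.

Every test set $T$ of the final set was rejected. By (3.1), a nonzero function $g$ that vanishes outside such a set satisfies
$$\mathcal E_S(g)\ge\big(\delta(T)-\delta(S)\big)\|g\|^2>\min\Big\{\frac38,\ \alpha\ln\frac{\ell(S)}{\ell(T)}\Big\}\|g\|^2. \tag{3.2}$$

*The spectral gap.* The positive part $g=(g_2)_+$ is nonzero and satisfies $\mathcal E_S(g)\le\mathcal E_S(g_2,g)=\gamma_2\|g\|^2$. The negative part obeys the same bound. One of the test sets $\{g_2>0\}$ and $\{g_2\le0\}$ has leverage at most $\ell(S)/2$. Hence (3.2) gives $\gamma_2>\alpha\ln2$, which proves the lemma when $\tau\le\alpha\ln2$. From now on let $\tau>\alpha\ln2$ and write $m=m(S)$.

*A tail bound.* Let $g\ge0$ be a positive power of a nonnegative test function. Let $z\ge3$ satisfy $\alpha\ln z\le3/8$. We claim that
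$$\mathbb E\big[g^2\,1_{\{g>2z\|g\|\}}\big]\le4\big\|(g-z\|g\|)_+\big\|^2\le\frac{4\,\mathcal E_S(g)}{\alpha\ln z}. \tag{3.3}$$
The first inequality holds pointwise. For the second, assume that $\|g\|=1$ and that $T=\{g>z\}$ is nonempty. Then $T$ and $S\setminus T$ are test sets. Note that truncating a function does not increase $\mathcal E_S$.

If $\ell(T)\le\ell(S)/z$, apply (3.2) to $(g-z)_+$. Otherwise $\ln(\ell(S)/\ell(S\setminus T))\ge1/z$, and we apply (3.2) to $(z-g)_+$, whose norm is at least $z-1$. This gives
$$\mathcal E_S(g)\ge\frac{\alpha(z-1)^2}{z}\ge\alpha\ln z\ge\alpha\ln z\,\|(g-z)_+\|^2,$$
and (3.3) follows.

*The moments of $\Gamma$ grow slowly.* Let $a_q=\mathbb E_{x,y}\Gamma(x,y)^q$, so that $a_2=m$. Fix $q\in\{4,8,\dots,2p\}$ and let $u(x,y)=|\Gamma(x,y)|^{q/2}$. For real $v,w$, the Cauchy–Schwarz inequality gives
$$\big(|v|^{q/2}-|w|^{q/2}\big)^2\le\Big(\frac q2\int_w^v|t|^{q/2-1}dt\Big)^2\le\frac q2\,(v-w)(v^{q-1}-w^{q-1}).$$
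Consequently
$$\mathbb E_x\,\mathcal E_S(u(x,\cdot))\le\frac q2\sum_{i\le m}\gamma_i\,\mathbb E_{x,y}\big[g_i(x)g_i(y)\Gamma(x,y)^{q-1}\big]\le\frac q2\,\tau a_q. \tag{3.4}$$
In the last step we used that every expectation in the sum is nonnegative. This holds because entrywise powers of a positive semidefinite matrix are positive semidefinite.

We have $h_q(x)=\|u(x,\cdot)\|$ and $\|h_q\|^2=a_q$. The triangle inequality and the symmetry of $u$ give
$$\mathcal E_S(h_q)\le\mathbb E_y\,\mathcal E_S(u(\cdot,y))\le\frac q2\,\tau a_q.$$
Choose $z$ with $\alpha\ln z=8q\tau$. Then $z\ge8$ and $\alpha\ln z\le1/4$. Apply (3.3) to every $u(x,\cdot)$ and to $h_q$. It shows that each of the two events
$$u(x,y)>2z\,h_q(x),\qquad h_q(x)>2z\sqrt{a_q}$$
contributes at most $a_q/4$ to $\mathbb Eu^2=a_q$. Outside these events $u\le4z^2\sqrt{a_q}$. Since $\mathbb Eu=a_{q/2}$, we obtain $a_q/2\le4z^2\sqrt{a_q}\,a_{q/2}$, and so $\sqrt{a_q}\le z^3a_{q/2}$. Equivalently, $a_q^{1/q}\le e^{48\tau/\alpha}a_{q/2}^{2/q}$. Iteration yields
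$$a_{2p}^{1/(2p)}\le\sqrt m\;e^{48(\tau/\alpha)\log p}. \tag{3.5}$$

*A lower bound on $a_{2p}$.* Let $F(x)=(g_1(x),\dots,g_m(x))$. Its Euclidean length $|F(x)|$ is at least $1$. Define the normalized tensor power
$$\Theta(x)=|F(x)|^{1-p}F(x)^{\otimes p}.$$
If $t$ is the cosine of the angle between $F(x)$ and $F(y)$, then $1-t^p\le p(1-t)$. Therefore
$$|\Theta(x)-\Theta(y)|^2=\big(|F(x)|-|F(y)|\big)^2+2|F(x)||F(y)|(1-t^p)\le p\,|F(x)-F(y)|^2.$$
So the values of $\mathcal E_S$ on the coordinates of $\Theta$ sum to at most $p\tau m\le m/64$.

Let $Y$ be the matrix with rows $\phi_x\Theta(x)$ for $x\in S$ and zero rows elsewhere. Then $\|Y\|_F^2=m$. By (2.2) and (3.1),
$$\|P_rY\|_F^2\ge\operatorname{tr}(Y^{\mathsf T}HY)-\eta m\ge\Big(1-\frac18-\frac1{64}-\eta\Big)m\ge\frac9{16}m.$$
Obtain $Y_0$ from $Y$ by setting to zero the rows with $|F(x)|^2<m/16$. Then $\|Y-Y_0\|_F^2\le m/16$, so $\|P_rY_0\|_F^2\ge m/4$. Hence
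$$\frac m4\le\operatorname{tr}(P_rY_0Y_0^{\mathsf T})\le\sqrt r\,\|Y_0Y_0^{\mathsf T}\|_F\le\sqrt r\,\Big(\frac{16}m\Big)^{p-1}\sqrt{a_{2p}}.$$
It follows that $m\le16\,(r\,a_{2p})^{1/(2p)}$. Together with (3.5), this gives
$$m\le256\;r^{1/p}\,e^{96(\tau/\alpha)\log p}.$$
Finally, $e^{\tau/\alpha}=(4r)^{16\tau}>2$ and $1/p<128\tau$. Thus $m\le(4r)^{\tau(256+1536\log p)}$, and $\log p\le\log(1/\tau)-6$ completes the proof. ∎

**3.3 A fractional clustering.** We now pack blocks of this kind, with weights, until every set with a small boundary has much of its weight inside them.

**LEMMA 3.3.** *There are at most $n^2$ sets $T_i$, with weights $\omega_i>0$ and linear maps $\Pi_i:\mathbb R^{\mathcal V}\to\mathbb R^{T_i}$, such that $\sum_i\omega_i1_{T_i}\le1$ and the following hold.*

*(a) Every $\Pi_i$ has rank at most $m$, where $m$ obeys the bounds on $m(S)$ in Lemma 3.2.*

*(b) For every $g$ we have $\sum_i\omega_i\|g-\Pi_ig\|_{T_i}^2\le\mathcal E(g)/\tau$.*

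*(c) Let $\operatorname{ret}(Z)=\sum_i\omega_iW(Z\cap T_i,Z\cap T_i)$. For every $Z\subseteq\mathcal V$,*
$$\mu(Z)\le62\big(\partial Z+\operatorname{ret}(Z)\big).$$

*Proof.* Start with the function $\rho=0$. Repeat the following while $\Omega=\{\rho<1\}$ is nonempty and $\delta(\Omega)\le1/16$. Run Algorithm 1 on $\Omega$ to obtain a set $S_j$, with eigenvector $\phi_j$ extended by zero. Add the function $w_j=\theta_j\phi_j^2/\mu$ to $\rho$, where $\theta_j>0$ is as large as the constraint $\rho\le1$ allows. Each round removes a vertex from $\Omega$, so there are at most $n$ rounds. Let $m=\max_jm(S_j)$.

Write each $w_j$ as a positive combination $\sum_i\omega_i1_{T_i}$ of the indicators of its nested level sets. For a level set $T_i$ of $w_j$, let $\Pi_i$ restrict $g$ to $S_j$, project it orthogonally in $L^2(\phi_j^2)$ on the first $m(S_j)$ eigenfunctions of $\mathcal E_{S_j}$, and restrict the result to $T_i$. This gives (a).

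By the Cauchy–Schwarz inequality, $\sum_j\sqrt{w_j(x)w_j(y)}\le1$ for all $x,y$. Hence
$$\sum_i\omega_i\|g-\Pi_ig\|_{T_i}^2\le\frac1\tau\sum_j\theta_j\mathcal E_{S_j}(g)=\frac1{2\tau}\sum_{x,y}W_{xy}\sum_j\sqrt{w_j(x)w_j(y)}\,\big(g(x)-g(y)\big)^2\le\frac{\mathcal E(g)}\tau,$$
which is (b).

For (c), put $\rho_Z=\sum_{x\in Z}\mu_x\rho(x)$. The eigenvalue equation for $\phi_j$ and the bound $\delta(S_j)\le1/8$ give $\sum_yW_{xy}\sqrt{w_j(y)}\ge\frac78\mu_x\sqrt{w_j(x)}$ for all $x$. Therefore
$$\sum_j\sum_{x,y\in Z}W_{xy}\sqrt{w_j(x)w_j(y)}\ge\frac78\rho_Z-\partial Z.$$
Since the level sets of each $w_j$ are nested,
$$\operatorname{ret}(Z)=\sum_j\sum_{x,y\in Z}W_{xy}\min\{w_j(x),w_j(y)\}.$$
The inequality $\min\{v,w\}\ge\sqrt{vw}-(v+w)/4$ now gives $\operatorname{ret}(Z)\ge\frac38\rho_Z-\partial Z$.

For the final set $\Omega$, the stopping rule gives
$$\mu(Z\cap\Omega)\le16\,\partial(Z\cap\Omega)\le16\,\partial Z+16\,\mu(Z\setminus\Omega).$$
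Also $\mu(Z\setminus\Omega)\le\rho_Z$. Thus $\mu(Z)\le16\,\partial Z+17\rho_Z\le62(\partial Z+\operatorname{ret}(Z))$. ∎

**3.4 Selecting $O(r)$ basis vectors.** The family in Lemma 3.3 can be very large. We next reduce it to total rank $O(r)$.

**LEMMA 3.4.** *There are sets $X_t$, weights $b_t\in(0,1]$ and linear maps $\Phi_t:\mathbb R^{\mathcal V}\to\mathbb R^{X_t}$ with the following properties.*

*(a) Every $\Phi_t$ has rank at most $m^2$, and the ranks sum to at most $Cr$.*

*(b) For every $g$ we have $\sum_tb_t\|g-\Phi_tg\|_{X_t}^2\le C\mathcal E(g)/\tau$.*

*(c) Let $\sigma=\sum_tb_t1_{X_t}$ and $\mathcal U=\{\sigma<1\}$. Then $\mu(Z)\le124\,\partial Z$ for every $Z\subseteq\mathcal U$.*

*Proof.* Call a nonempty set $X$ *dense* if $W(x,X)\ge4\eta\mu_x$ for all $x\in X$. Consider the form
$$\mathcal N_X(g)=\frac12\sum_{x,y\in X}W_{xy}\big(g(x)-g(y)\big)^2$$
relative to $\|\cdot\|_X^2$. Let $N(X)\ge1$ be the number of its eigenvalues that are at most $2\eta$. Let $\Pi^X$ restrict a function to $X$ and project it on the corresponding eigenspace.

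If $X$ is dense and $g$ lies in this eigenspace, then
$$(\psi g)^{\mathsf T}H_{XX}(\psi g)=\sum_{x\in X}W(x,X)g(x)^2-\mathcal N_X(g)\ge2\eta\|g\|_X^2.$$
By Lemma 2.1, every dense set therefore satisfies
$$N(X)\le\frac{\ell(X)}\eta,\qquad\|g-\Pi^Xg\|_X^2\le\frac{\mathcal N_X(g)}{2\eta}\quad\text{for all } g. \tag{3.6}$$

The triples $(X_t,b_t,\Phi_t)$ are produced by Algorithm 2. The map $J$ and the rule used in step 5 are defined below.

---

**Algorithm 2** Selecting sets and local bases.

**Input:** The family $(T_i,\omega_i,\Pi_i)$ of Lemma 3.3.
**Output:** A list of triples $(X_t,b_t,\Phi_t)$.

1. Set $\sigma=0$ and $D_i=T_i$ for all $i$. Let $\kappa=\sum_i\omega_i1_{D_i}$ always refer to the current sets.
2. Apply the following rules until nothing changes.
   - (i) If $\sigma(x)\ge1$, delete $x$ from every $D_i$.
   - (ii) If $x\in D_i$ and $W(x,D_i)<4\eta\mu_x$, delete $x$ from $D_i$.
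   - (iii) If $\kappa(x)<4\eta$, delete $x$ from every $D_i$.
3. Discard the empty $D_i$. If none remain, stop.
4. If some $D_i$ has $N(D_i)\le m^2$, set $b=1$ and output $(D_i,b,\Pi^{D_i})$.
5. Otherwise choose $i$ and $b$ by the determinant rule and output $(D_i,b,\Pi_iJ)$, with values restricted to $D_i$.
6. Add $b1_{D_i}$ to $\sigma$ and return to step 2.

---

After step 3, every $D_i$ is dense and $\kappa\ge4\eta$ on their union. The sets $D_i$ only shrink, and $\sigma\le2$ at all times.

*The map $J$.* It is defined once, when step 5 is first reached. Let $X$ be the union of the $D_i$ at that moment. Each $D_i$ then has $\ell(D_i)>\eta m^2$ by (3.6). Since $\sum_i\omega_i\ell(D_i)\le r$, the remaining weights sum to at most $r/(\eta m^2)$.

The sum of the forms $\|\cdot\|_X^2$ and $\mathcal E$ is positive definite, so some basis of $\mathbb R^{\mathcal V}$ diagonalizes both. Let $\mathcal F$ be the span of those basis vectors that satisfy $\mathcal E(g)<2\eta\tau\|g\|_X^2$. This space contains the constants. Let $J$ be the projection on $\mathcal F$ along the other basis vectors. Then
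$$\mathcal E(Jg)\le\mathcal E(g),\qquad\|g-Jg\|_X^2\le\frac{\mathcal E(g)}{2\eta\tau}. \tag{3.7}$$

To bound $\dim\mathcal F$, restrict the range of $\Pi_i$ to $D_i$ and extend it by zero to $X$. Let $O_i$ be the orthogonal projector of $L^2(X,\mu)$ on this space. It has rank at most $m$. For $g\in\mathcal F$, Lemma 3.3(b) gives
$$\sum_i\omega_i\|O_ig\|_X^2\ge\sum_i\omega_i\big(\|g\|_{D_i}^2-\|g-\Pi_ig\|_{D_i}^2\big)\ge4\eta\|g\|_X^2-\frac{\mathcal E(g)}\tau\ge2\eta\|g\|_X^2.$$
The form $\|\cdot\|_X^2$ is positive definite on $\mathcal F$. Summing over an orthonormal basis of $\mathcal F$ yields $2\eta\dim\mathcal F\le m\sum_i\omega_i$. Hence
$$\dim\mathcal F\le\frac r{2\eta^2m}. \tag{3.8}$$

*The determinant rule.* We represent quadratic forms on $\mathcal F$, modulo constants, in a basis in which $\mathcal E/\tau$ is the identity matrix. Define
$$q_{i,x}(g)=\mu_x\big(g(x)-(\Pi_ig)(x)\big)^2,\qquad Q_x=\sum_{i:\,x\in T_i}\omega_iq_{i,x},$$
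where the sum runs over the original family. Lemma 3.3(b) says that $\sum_xQ_x\preceq I$.

We maintain a matrix $G\succ0$, initially $I$. At step 5, put
$$R_i=\sum_{x\in D_i}q_{i,x},\qquad\Delta_i=\frac1\eta\sum_{x\in D_i}Q_x.$$
Since $\kappa\ge4\eta$ on the union of the current sets, $\sum_i\omega_i\Delta_i\succeq4\sum_i\omega_iR_i$. So some remaining index $i$ satisfies $\operatorname{tr}(G^{-1}R_i)\le\frac14\operatorname{tr}(G^{-1}\Delta_i)$. The rule chooses this $i$ and the largest $b\le1$ with $b\operatorname{tr}(G^{-1}\Delta_i)\le1$. It then replaces $G$ by $G+b\Delta_i-bR_i$.

By Lemma 2.2, $G$ stays positive definite and its determinant does not decrease. If $b<1$, the determinant grows by a factor of at least $3/2$. Since $\sigma\le2$, the terms $b\Delta_i$ sum to at most $(2/\eta)I$ over the whole run. Consequently
$$G\preceq(1+2/\eta)I,\qquad\sum_{\text{step 5}}bR_i\preceq(1+2/\eta)I. \tag{3.9}$$

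*Proof of (a).* By (3.8) and (3.9), there are at most $C\dim\mathcal F\le Cr/m$ outputs with $b<1$. Each has rank at most $m$.

The sets output with $b=1$ are pairwise disjoint, by rule (i). Each has a map of rank at most $\min\{m^2,N(X_t)\}$. By (3.6), these ranks sum to at most $r/\eta$. This proves (a) and shows that the algorithm stops after $O(n)$ outputs.

*Proof of (b).* By (3.6) and disjointness, the outputs of step 4 contribute at most $\mathcal E(g)/(2\eta)$. The sets output in step 5 lie in $X$. Write $g-\Pi_iJg=(g-Jg)+(Jg-\Pi_iJg)$ and use $\sigma\le2$, (3.9) and (3.7). The contribution of step 5 is then at most
$$4\|g-Jg\|_X^2+2(1+2/\eta)\,\mathcal E(Jg)/\tau\le C\mathcal E(g)/\tau.$$

*Proof of (c).* Let $Z\subseteq\mathcal U$. During the run, the quantity $\sum_i\omega_iW(Z\cap D_i,Z\cap D_i)$ falls from $\operatorname{ret}(Z)$ to zero. Deleting $x\in Z$ from $D_i$ lowers it by at most $2\omega_iW(x,D_i)$, and other deletions do not change it.

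Rule (i) never applies to a vertex $x\in Z$. All applications of rule (ii) to $x$ together cost at most $8\eta\mu_x$. Rule (iii) deletes $x$ at most once, at a cost of at most $8\eta\mu_x$. So $\operatorname{ret}(Z)\le16\eta\mu(Z)$. Since $62\cdot16\eta<1/2$, Lemma 3.3(c) gives $\mu(Z)\le124\,\partial Z$. ∎

**3.5 From overlapping sets to disjoint clusters.** A vertex of $\mathcal U$ will copy its row of the basis from a vertex outside $\mathcal U$. The next lemma shows that this can be done at small cost.

**LEMMA 3.5.** *There are probability distributions $\pi(x,\cdot)$ on $\mathcal V\setminus\mathcal U$, one for each $x\in\mathcal V$, such that for all $y$ and $g$,*
$$\sum_x\mu_x\pi(x,y)\le C\mu_y,\qquad\sum_{x,y}\mu_x\pi(x,y)\big(g(x)-g(y)\big)^2\le C\mathcal E(g).$$

*Proof.* Put $\pi(x,x)=1$ for $x\notin\mathcal U$, and let $a=124$. Give each arc $(x,y)$ with $x\in\mathcal U$ the capacity $aW_{xy}$. By Lemma 3.4(c) and the max-flow min-cut theorem, there is a flow with $\operatorname{out}(x)-\operatorname{in}(x)=\mu_x$ for all $x\in\mathcal U$. Since $\operatorname{out}(x)\le a\mu_x$, we have $\operatorname{in}(x)\le(1-1/a)\operatorname{out}(x)$.

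Place mass $\mu_x$ at each $x\in\mathcal U$. Let it move along random outgoing arcs, chosen in proportion to the flow, until it leaves $\mathcal U$. By induction, the mass at $x\in\mathcal U$ after $t$ steps is at most $(1-1/a)^t\operatorname{out}(x)$. So all mass eventually leaves, and the mass that crosses $(x,y)$ in step $t+1$ is at most $(1-1/a)^taW_{xy}$.

Let $\pi(x,\cdot)$ be the exit distribution of the mass started at $x$. A vertex $y\notin\mathcal U$ receives mass at most $a^2\mu_y$, which proves the first bound. Minkowski's inequality gives the second:
$$\Big(\sum_{x,y}\mu_x\pi(x,y)(g(x)-g(y))^2\Big)^{1/2}\le\sum_{t\ge0}\big((1-1/a)^t\,2a\,\mathcal E(g)\big)^{1/2}\le2a\sqrt{2a\,\mathcal E(g)}.\qquad∎$$

*Proof of Theorem 3.1.* Write $\Lambda=\Lambda(r,k)$ and take $\tau=2^{-20}/\Lambda$. We first check that $m^2\le k$. If $\Lambda=\log r$, then $\tau\le1/(16\log4r)=\alpha\ln2$, so $m=1$. Otherwise $\Lambda=s\log2s$, and then $\tau\log(1/\tau)\le22\cdot2^{-20}/s$. Using $4r\le r^3$ in Lemma 3.2, we get
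$$\log m^2\le9216\,\tau\log(1/\tau)\log r\le\tfrac12\log2k.$$
As $m$ is an integer, this implies $m^2\le k$.

Give each vertex $x$ a random label $(y,t)$ as follows. Draw $y$ from $\pi(x,\cdot)$, and then draw $t$ with probability $b_t1_{X_t}(y)/\sigma(y)$. Define
$$e_{x,y,t}(g)=\mu_x\big(g(x)-(\Phi_tg)(y)\big)^2,$$
and let $\bar e_x$ be the expectation of this form over the label. Split the difference as $(g(x)-g(y))+(g-\Phi_tg)(y)$. Since $\sigma(y)\ge1$, Lemmas 3.4(b) and 3.5 give $\sum_x\bar e_x\le C_1\mathcal E/\tau$ for an absolute constant $C_1$.

We now fix the labels one vertex at a time. Restrict all forms to the space $\{f/\psi:P_rf=f\}$, taken modulo constants. This space has dimension $r-1$. Choose a basis in which $C_1\mathcal E/\tau$ is the identity, and start from $G=I$. For each vertex $x$ in turn, put $\Delta=4\bar e_x$ and do the following.

- If $\operatorname{tr}(G^{-1}\Delta)>1$, make $x$ a singleton cluster and replace $G$ by $G+\Delta$.
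- Otherwise choose a label $(y_x,t_x)$ with $\operatorname{tr}(G^{-1}e_{x,y_x,t_x})\le\operatorname{tr}(G^{-1}\bar e_x)$, and replace $G$ by $G+\Delta-e_{x,y_x,t_x}$.

By Lemma 2.2, $G$ stays positive definite. Its determinant never decreases, and it at least doubles at every singleton. Since $G\preceq5I$ throughout, there are fewer than $3r$ singletons. Positivity of the final $G$ gives
$$\sum_{x\text{ labeled}}e_{x,y_x,t_x}(f/\psi)\le\frac{5C_1}\tau\,\mathcal E(f/\psi)\qquad\text{whenever } P_rf=f. \tag{3.10}$$

The other clusters are the nonempty sets $\mathcal V_t=\{x:t_x=t\}$. Let $U_t$ be an orthonormal basis of the space
$$\big\{\big(\psi_x\,u(y_x)\big)_{x\in\mathcal V_t}\ :\ u\in\operatorname{range}\Phi_t\big\}.$$
By Lemma 3.4(a), the cluster rank is at most $m^2\le k$ and the total rank is at most $Cr$. Lemma 3.4(b) forces $\Phi_t1=1$, so the range of $U_t$ contains the restriction of $\psi$.

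If $P_rf=f$, then the left side of (3.10) is the squared distance from $f$ to a vector in the range of $U$. By (2.2),
$$\|f-UU^{\mathsf T}f\|^2\le\frac{5C_1}{\eta\tau\lambda_{r+1}}\,f^{\mathsf T}Lf.$$
If $P_rf=0$, then $\|f-UU^{\mathsf T}f\|^2\le\|f\|^2\le f^{\mathsf T}Lf/\lambda_{r+1}$. A general $f$ is a sum of two such vectors, and their energies add. So the loss is at most $C/\tau\le C\Lambda$.

Each stage examines polynomially many sets or labels, using eigendecompositions, linear systems and one maximum flow. The tensor powers in Lemma 3.2 occur only in the analysis. The running time is therefore polynomial. ∎

**3.6 Some observations.** For $k=1$, each block is the normalized restriction of $\psi$, so the partition alone determines the basis. For the normalized Laplacian of a graph with weights $a_{xy}$ and degrees $d_x$, Theorem 3.1 then takes the following form. For $2\le r<n$, there is a partition into $O(r)$ sets such that every function $g$ satisfies
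$$\sum_i\sum_{x\in\mathcal V_i}d_x\big(g(x)-\bar g_i\big)^2\le\frac{C\log r}{\lambda_{r+1}}\sum_{x<y}a_{xy}\big(g(x)-g(y)\big)^2. \tag{3.11}$$
Here $\bar g_i$ is the degree weighted mean of $g$ on $\mathcal V_i$. The eigenvalue appears to the first power, whereas an argument through conductance and Cheeger's inequality would square it.

One might hope instead to bound $\|A-UU^{\mathsf T}AUU^{\mathsf T}\|$ by a multiple of the error of the rank-$r$ truncated SVD of $A$. For general weighted graphs this is impossible in every norm. Let $A=BB^{\mathsf T}$, where $B$ is a positive $n\times r$ matrix in which any $r$ rows are independent. The truncated SVD is exact. An exact clustered basis needs $\min\{|\mathcal V_i|,r\}$ columns on cluster $i$, so cluster rank below $r$ forces total rank $n$. A theorem for all graphs therefore needs a different criterion, such as (2.1).

**3.7 Related work.** The error bounds for the clustered format in [17], and for its kernel version in [18], depend on the quality of a given clustering. To our knowledge, no earlier result bounds the loss on all graphs by a function of $r$ and $k$ alone while keeping the total rank $O(r)$ and the cluster rank $k\ll r$.

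The closest result for all graphs is due to Oveis Gharan and Trevisan [15]; see also [20]. They partition a graph into at most $r$ sets with inner conductance $\Omega(\lambda_{r+1}/r^2)$. By Cheeger's inequality, each set has spectral gap $\Omega(\lambda_{r+1}^2/r^4)$. The corresponding quantity in (3.11) is $\Omega(\lambda_{r+1}/\log r)$. On the other hand, their sets are fewer and induce expanders, which ours need not do.

Structure theorems for spectral clustering [16] approximate eigenvectors by step functions, assuming a gap between $\lambda_{r+1}$ and the $r$-way expansion. Higher-order Cheeger inequalities [9, 10] obtain disjointly supported functions of low energy, or sparse cuts, from small eigenvalues. They do not assert that these functions approximate the eigenspace.

In algebraic multigrid, inequalities of the form (2.1) are known as weak approximation properties. Local eigenproblems can enforce them [4, 7], and step 4 of Algorithm 2 is a construction of that type. Those methods do not by themselves bound the number of local vectors in terms of the spectrum of an arbitrary graph. Near-optimal localized bases are known for elliptic operators [8]. The coarsening guarantees of Loukas [12] are stated in terms of the cost of the contractions that are found.

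Lemma 3.2 builds on the idea of Arora, Barak and Steurer [2] that many large eigenvalues force a small set with a small boundary; see also [14]. Their decomposition leaves $n^\varepsilon$ large eigenvalues in each part. Measuring sets by leverage and using tensor powers allows us to replace $n$ by $r$. Several ingredients of the lemma are classical. Inequality (3.2) is a spectral profile bound in the sense of [6]. The first step in (3.4) is the Stroock–Varopoulos inequality, the doubling of moments is Moser's iteration [13], and entrywise powers are used to bound ranks in [1].

## 4 Sharpness and applications

**4.1 The hypercube.** We show that the loss in Theorem 3.1 cannot be improved, even with many more columns.

**THEOREM 4.1.** *For every $a\ge1$ there is $c_a>0$ with the following property. Let $2\le2k\le r$, and let $L$ be the combinatorial Laplacian of the hypercube of dimension $d=\lceil2a\log r\rceil$. Every clustered basis with cluster rank at most $k$ and total rank at most $r^a$ has loss at least $c_a\Lambda(r,k)$.*

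A fixed $a$ makes $r^a\ge Cr$ for all $r\ge2$, so the two theorems match for all $r$ and $k$.

The proof uses the entropy $\mathsf S(\rho)=-\operatorname{tr}(\rho\ln\rho)$ of a positive semidefinite matrix of trace one. We need three standard facts.

- *Klein's inequality:* $\mathsf S(\rho)\le-\operatorname{tr}(\rho\ln\rho_0)$ for every $\rho_0\succ0$ of trace one.
- *Concavity of conditional entropy* [11]: on a tensor product of two spaces, $\mathsf S(\rho)-\mathsf S(\operatorname{tr}_2\rho)$ is concave in $\rho$. Here $\operatorname{tr}_2$ is the partial trace over the second factor.
- A random sign with variance $v$ has Shannon entropy at most $\sqrt v$ bits.

The chain rule argument below is modeled on that of Wyner and Ziv [21].

*Proof.* The vertices are $x\in\{-1,1\}^d$, and $n=2^d$. The loss is unchanged by scaling $L$. So we may assume that the character $\chi_T(x)=\prod_{l\in T}x_l$ has eigenvalue $|T|$.

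Let $j=\lambda_{r+1}\ge1$. Then $r<\sum_{i\le j}\binom di\le(ed/j)^j$, while $d\le3a\log r$. Hence $(j/d)\log(ed/j)\ge1/(3a)$. It follows that $j/d$ is bounded below by a positive constant depending only on $a$.

Let $U$ have finite loss $K$, and put $K'=Kd/j$. It suffices to prove $K'\ge\Lambda(r,k)/C$. We have
$$I-UU^{\mathsf T}\preceq(K'/d)L.$$
The total rank, and hence the number $c$ of clusters, is at most $2^{d/2}$. In particular $UU^{\mathsf T}\ne I$, so $K'\ge1$. Put $p=2^{-12}/K'$. If $pd<1$, then $K'>2^{-12}\log r$ and we are done. Assume from now on that $pd\ge1$.

Let $B$ be the matrix whose row $x$ is the unit vector
$$\bigotimes_{l=1}^d\big(\sqrt{1-p},\ x_l\sqrt p\big).$$
Its columns are $\sqrt{\pi_T}\,\chi_T$, where $\pi_T=p^{|T|}(1-p)^{d-|T|}$. Therefore
$$\|B-UU^{\mathsf T}B\|_F^2\le\frac{K'}d\,n\sum_T\pi_T|T|=2^{-12}n.$$
Let $B_i$ consist of the rows in $\mathcal V_i$, and put $\rho_i=B_i^{\mathsf T}B_i/|\mathcal V_i|$. This matrix has trace one and diagonal $(\pi_T)$. Let $\epsilon_i$ be the sum of all but its $k$ largest eigenvalues. Write $\mathbb E_i$ for the average with weights $|\mathcal V_i|/n$. The Eckart–Young theorem gives $\mathbb E_i\epsilon_i\le2^{-12}$.

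*Upper bound on the entropy.* Let $\epsilon_i\rho_i'$ be the part of the spectral decomposition of $\rho_i$ beyond the $k$ largest eigenvalues, with $\operatorname{tr}\rho_i'=1$. Then
$$\mathsf S(\rho_i)\le\ln2k+\epsilon_i\mathsf S(\rho_i').$$
The diagonal of $\epsilon_i\rho_i'$ is bounded by $(\pi_T)$ and sums to $\epsilon_i$. Klein's inequality with $\rho_0=\mathrm{diag}(\pi_T)$, followed by the Cauchy–Schwarz inequality, gives
$$\epsilon_i\mathsf S(\rho_i')\le\sqrt{\epsilon_i}\,\Big(\sum_T\pi_T\ln^2\pi_T\Big)^{1/2}\le4\sqrt{\epsilon_i}\;pd\ln(1/p).$$
For the last step we used $-\ln\pi_T\le|T|\ln(1/p)+2pd$ and $\sum_T\pi_T|T|^2\le2(pd)^2$. Averaging over the clusters,
$$\mathbb E_i\mathsf S(\rho_i)\le\ln2k+\frac1{16}\,pd\ln(1/p). \tag{4.1}$$

*Lower bound on the entropy.* Let $x$ be uniform on $\mathcal V_i$, and let $v_l$ be the variance of $x_l$ given $x_1,\dots,x_{l-1}$. Let $\rho_i^{(l)}$ be the partial trace of $\rho_i$ over the last $d-l$ factors.

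Conditioning on $x_1,\dots,x_{l-1}$ expresses $\rho_i^{(l)}$ as a mixture of tensor products. In each product, the first factor has rank one. The second is a $2\times2$ matrix with diagonal $(1-p,p)$ and determinant $p(1-p)v_l$. Its smaller eigenvalue lies in $[pv_l/2,\,p]$, so its entropy is at least $\frac12pv_l\ln(1/p)$. Concavity of conditional entropy gives
$$\mathsf S(\rho_i^{(l)})-\mathsf S(\rho_i^{(l-1)})\ge\tfrac12\,p\ln(1/p)\,\mathbb Ev_l.$$

The chain rule for Shannon entropy gives $\sum_l\mathbb E\sqrt{v_l}\ge\log|\mathcal V_i|$. Moreover $\mathbb E_i\log|\mathcal V_i|\ge d-\log c\ge d/2$. So the average of $\sqrt{v_l}$ over $i$, $l$ and $x$ is at least $1/2$, and the average of $v_l$ is at least $1/4$. Summing over $l$,
$$\mathbb E_i\mathsf S(\rho_i)\ge\frac18\,pd\ln(1/p). \tag{4.2}$$

By (4.1) and (4.2), $p\ln(1/p)\le16\ln(2k)/d\le6/s$. Since $\ln(1/p)>6$, this implies $1/p\ge\max\{s,2\}\ge\sqrt{2s}$. Substituting back,
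$$2^{12}K'=\frac1p\ge\frac s6\ln\frac1p\ge\frac{s\ln2s}{12}.\qquad∎$$

**4.2 Applications.** Let $M=(L+\xi I)^{-1}$ with $\xi>0$. For $L=\|A\|_2I-A$, these matrices are, up to scaling, the Katz matrices $(I-\beta A)^{-1}$ with $0<\beta<1/\|A\|_2$. For the normalized Laplacian they are, up to scaling, the symmetrized rooted PageRank matrices. We write $\sigma_i(\cdot)$ for the singular values in decreasing order.

**COROLLARY 4.2.** *Let $U$ be the basis of Theorem 3.1, let $P=UU^{\mathsf T}$, and let $K=C\Lambda(r,k)\ge1$ be the bound on its loss.*

*(a) Every unit vector $f$ in the span of the first $i$ eigenvectors of $L$ satisfies $\|f-Pf\|^2\le K\lambda_i/\lambda_{r+1}$.*

*(b) For every $\xi>0$, the clustered approximation $\hat M=U(U^{\mathsf T}MU)U^{\mathsf T}$ can be stored in $O(nk+r^2)$ numbers. For all unit vectors $f$ and all $i$,*
$$\Big|\sqrt{f^{\mathsf T}Mf}-\sqrt{f^{\mathsf T}\hat Mf}\Big|\le\sqrt{K\sigma_{r+1}(M)},\qquad0\le\sigma_i(M)-\sigma_i(\hat M)\le K\sigma_{r+1}(M).$$

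*(c) For every $t>0$ we have $\|e^{-tL}-Pe^{-tL}P\|_2\le\sqrt{K/(t\lambda_{r+1})}$.*

*Proof.* Part (a) is immediate from (2.1).

For (b), add the inequalities $\lambda_{r+1}(I-P)\preceq KL$ and $\xi(I-P)\preceq K\xi I$. Since $\sigma_{r+1}(M)=1/(\lambda_{r+1}+\xi)$, we obtain
$$0\preceq M-M^{1/2}PM^{1/2}\preceq K\sigma_{r+1}(M)\,I.$$
Thus $\|M^{1/2}(I-P)\|_2^2\le K\sigma_{r+1}(M)$, and the first bound follows from the triangle inequality. The second follows from Weyl's inequality, because $\hat M$ and $M^{1/2}PM^{1/2}$ have the same eigenvalues.

For (c), the error is at most $2\|(I-P)e^{-tL}\|_2$. By (2.1),
$$\|(I-P)e^{-tL}\|_2^2\le\frac K{\lambda_{r+1}}\max_{\lambda\ge0}\lambda e^{-2t\lambda}=\frac K{2et\lambda_{r+1}}.\qquad∎$$

The rank-$r$ truncated SVD of $M$ satisfies both bounds in (b) with $K=1$ and with no smaller constant, using about $nr$ numbers. For fixed $\varepsilon$, the clustered approximation meets them with a constant $K$, using $O(nr^\varepsilon+r^2)$ numbers.

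## 5 Summary and future work

Among clustered bases with total rank at most $Cr$ and cluster rank at most $k$, the best loss that can be guaranteed on all connected undirected graphs has order $\min\{\log r,\ s\log2s\}$, where $s=\log r/\log2k$. For approximating the low end of the Laplacian spectrum, the memory advantage of the clustered format therefore does not depend on the presence of communities.

Three questions remain open. We do not know whether the total rank can be reduced to $(1+\varepsilon)r$ with a loss of the same order. Our construction computes the eigenvectors and forms a dense resolvent, and a version that runs in nearly linear time with moderate constants would be needed in practice. Finally, the proof uses the symmetry of $L$ throughout, so directed graphs require new arguments.
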